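\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}{Example}
\allowdisplaybreaks

\newcommand{\I}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ep}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\FGC}{\mathrm{FGC}}
\newcommand{\dlim}{\xrightarrow{d}}

\title{\bf A Short Proof of the Limit Theorem\\ for Local Granger Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

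\begin{document}
\maketitle

\begin{abstract}
Local Granger causality measures how much one component of a locally stationary
process helps to predict another at a given time. Liu, Taniguchi and Ombao found
that its local Whittle estimator has a normal limit, or a quadratic form of a
normal vector as its limit when the gradient vanishes. Their proof evaluates
cumulants of every order. We derive the result from two elementary estimates for
the smoothed pre-periodogram, one for its mean and one for a single moment. Both
involve only the $L^2$ norm of the weight function. The proof needs finitely many
moments, no convexity of the likelihood and no logarithmic restriction on the
bandwidth. Two conditions that the original argument uses are missing from its
statement. We make them explicit and show by example that neither can be omitted.
\end{abstract}

\section{Introduction}
Whether the past of one time series improves the forecast of another is the
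question behind the causality of \cite{granger1969}. For stationary series,
\cite{geweke1982} and \cite{hosoya1991} expressed the improvement as an integral
over frequencies. \cite{lto2021}, hereafter LTO, carried this measure over to
locally stationary processes and estimated it by the local Whittle method. Their
main result, Theorems 3.4 and 3.5, gives the limit distribution of the estimated
measure. It rests on their Theorems 3.1 and 3.3, which concern the likelihood and
its minimizer. These numbers, and all our comments on LTO, refer to the arXiv
version of August 4, 2021.

The hard part is a central limit theorem for kernel averages of the
pre-periodogram of \cite{ns1997}. \cite{dp2009} treated fixed weight functions by
the convergence of all cumulants, and obtained uniformity from an exponential
inequality and metric entropy. \cite{dahlhaus2009} allowed the weights to depend
on the sample size. LTO follow this line for vector processes. They approximate
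cumulants of every order, sum over indecomposable partitions, mollify the weight
function, and assume convexity in order to pass to the estimator.
\cite{drw2019} avoided cumulants by stationary and martingale approximation.
Their theorem covers functions of finitely many lags of a causal process that is
H\"older continuous in time, whereas the present problem has all lags, a
two-sided filter and coefficients of bounded variation.

Our proof starts from one observation. Once the two moving average indices are
fixed, the smoothed pre-periodogram contains each ordered pair of innovations at
most once. The inequality of \cite{whittle1960} therefore bounds its $q$th moment
by the $L^2$ norm of the weight function, uniformly in the sample size. We use
this bound twice. It reduces the central limit theorem to a sum of uncorrelated,
finitely dependent variables, whose variance is given by Parseval's identity.
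Integrated over the parameter, it also gives all the uniformity that the
estimator requires.

The individual tools are known. For stationary series, \cite{gs1990} approximated
quadratic forms by finitely dependent sums, and \cite{fw1993} derived central
limit theorems from moment bounds. The passage to a form in the innovations is
Bartlett's approximation; see \cite{bgk2007} and \cite{gk2013}. Bounds in terms of
the $L^2$ norm occur in \citet[Theorem 2.7 and Remark 2.8]{dp2009}, where all
moments are assumed. Sobolev inequalities are used for uniformity in the parameter
by \cite{yoshida2011}, among others. Our contribution is to show that these tools
suffice here.

The statement in LTO needs two corrections. It assumes one time derivative of the
spectral density, but the bias calculation in its proof uses two. The proof also
takes the causality measure to be differentiable, which can fail if its integrand
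is infinite at a single frequency. Example \ref{eg:1} shows that each omission
makes the printed statement false. We prove the theorem with these two conditions
supplied. For the first we give a condition that is necessary and sufficient for
the limit law of the parameter estimator.

Section \ref{sec:2} recalls the causality measure, and Section \ref{sec:3} states
the limit theorems. They are proved in Appendix \ref{app:a} from a single
proposition, which is established in Appendices \ref{app:b} and \ref{app:c}.

\subsection{Notations}
We write $\abs{\cdot}$ for the Euclidean norm of a vector or matrix and $*$ for
the conjugate transpose. For a random variable $\xi$, put
$\xi^\circ=\xi-E\xi$ and $\norm{\xi}_q=(E\abs{\xi}^q)^{1/q}$. Frequency integrals
and the norms $\norm{\cdot}_{L^r}$ are taken over $[-\pi,\pi]$, and
$\hat g(s)=(2\pi)^{-1}\int g(\lambda)e^{-\I s\lambda}\dif\lambda$. Total variation
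is denoted by $V$, and $C$ is a constant that may change from line to line.
For a fixed $\alpha>0$, let $l(j)=\abs{j}\log^{1+\alpha}\abs{j}$ if $\abs{j}>1$
and $l(j)=1$ otherwise. We use only that $\sum_j1/l(j)<\infty$ and
$\abs{j}\le Cl(j)$.

\section{Local Granger Causality}\label{sec:2}
Consider the $\mathbb{R}^p$-valued process
\[
X_{t,T}=\sum_{j\in\mathbb{Z}}A_{t,T}(j)\ep_{t-j},\qquad t=1,\dots,T,
\]
to which a model with $d$ parameters will be fitted.

\begin{asp}\label{asp:process}\mbox{}
\begin{enumerate}[(i)]
\item There are real matrix functions $A(\cdot,j)$ on $[0,1]$ such that, for all
$t,T,v,j$,
\[
\abs{A_{t,T}(j)}+\abs{A(v,j)}+V\bigl(A(\cdot,j)\bigr)\le\frac{C}{l(j)},
\qquad
\sum_{t=1}^T\abs{A_{t,T}(j)-A(t/T,j)}\le C.
\]
\item The $\ep_t$ are i.i.d.\ with mean zero and covariance matrix $\Omega$, and
$E\abs{\ep_0}^{2q}<\infty$ for some $q>\max(2,d)$.
\end{enumerate}
\end{asp}

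The time-varying spectral density matrix is
\begin{equation}\label{eq:f}
f(v,\lambda)=\frac1{2\pi}\cA(v,\lambda)\Omega\cA(v,\lambda)^*,
\qquad \cA(v,\lambda)=\sum_jA(v,j)e^{-\I j\lambda}.
\end{equation}

Split the coordinates into two groups and partition all matrices accordingly.
A spectral density matrix $g$ with integrable $\log\det g$ has a unique
factorization $2\pi g=\Lambda\Lambda^*$ in which $\Lambda$ is an outer function of
$e^{-\I\lambda}$ whose constant term $R$ is lower triangular with positive
diagonal \citep{rozanov1967}. The prediction error covariance is $\Sigma=RR^*$. Put
\[
\tilde\Sigma_{22}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},
\qquad
\mathfrak{g}_{21}=\begin{pmatrix}-\Sigma_{21}\Sigma_{11}^{-1}&I\end{pmatrix}
R\Lambda^{-1}\begin{pmatrix}g_{11}\\g_{21}\end{pmatrix}.
\]
The causality from the second group to the first is
\[
\mathrm{GC}(g)=\frac1{2\pi}\int\FGC(\lambda)\dif\lambda,
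\qquad
\FGC=\log\frac{\det g_{11}}
{\det\bigl(g_{11}-2\pi\mathfrak{g}_{21}^*\tilde\Sigma_{22}^{-1}\mathfrak{g}_{21}\bigr)}.
\]
The local Granger causality of LTO at time $u$ is $\mathrm{GC}(f(u,\cdot))$.
We shall use the following form, which goes back to \cite{geweke1982}.

\begin{prop}\label{prop:Phi}
We have $\FGC(\lambda)=\Phi(\Lambda(\lambda))$, where
\[
\Phi(\Lambda)=\log\frac{\det(\Lambda_{11}\Lambda_{11}^*+\Lambda_{12}\Lambda_{12}^*)}
{\det(\Lambda_{11}\Lambda_{11}^*)}\in[0,\infty].
\]
\end{prop}

\begin{proof}
Since $R_{12}=0$, we have $\Sigma_{21}\Sigma_{11}^{-1}=R_{21}R_{11}^{-1}$ and
$\tilde\Sigma_{22}=R_{22}R_{22}^*$. From $2\pi\Lambda^{-1}g=\Lambda^*$ we get
$2\pi\mathfrak{g}_{21}=R_{22}\Lambda_{12}^*$. Hence the matrix subtracted from
$g_{11}=(\Lambda_{11}\Lambda_{11}^*+\Lambda_{12}\Lambda_{12}^*)/(2\pi)$ is
$\Lambda_{12}\Lambda_{12}^*/(2\pi)$.
\end{proof}

\section{Statistical Inference for Local Granger Causality}\label{sec:3}

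\subsection{Local Whittle estimation}
Fix $u\in(0,1)$. For a kernel $K$ and a bandwidth $b=b_T$, write
\[
N=Tb,\qquad u_k=k/T,\qquad w_k=K\bigl((u-u_k)/b\bigr).
\]
With $X_{t,T}=0$ for $t\notin\{1,\dots,T\}$, the pre-periodogram is
\[
I_T(u_k,\lambda)=\frac1{2\pi}\sum_{s\in\mathbb{Z}}
X_{k+\lceil s/2\rceil,T}\,X_{k-\lfloor s/2\rfloor,T}^\top\,e^{-\I s\lambda}.
\]
For a model $\{f_\theta:\theta\in\Theta\}$, which may be misspecified, put
\begin{align*}
\cL(\theta,v)&=\int\bigl[\log\det f_\theta(\lambda)
+\tr\{f(v,\lambda)f_\theta^{-1}(\lambda)\}\bigr]\dif\lambda,\\
\cL_T(\theta)&=\frac1N\sum_{k=1}^Tw_k\int\bigl[\log\det f_\theta(\lambda)
+\tr\{I_T(u_k,\lambda)f_\theta^{-1}(\lambda)\}\bigr]\dif\lambda.
\end{align*}
The estimator $\hat\theta_T$ is any measurable minimizer of $\cL_T$ on $\Theta$.
The symbols $\nabla$ and $\partial_a$ denote derivatives in $\theta$.

\begin{asp}\label{asp:kernel}\mbox{}
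\begin{enumerate}[(i)]
\item For each $\lambda$, the function $f(\cdot,\lambda)$ is continuous at $u$.
\item The kernel is even, nonnegative and of bounded variation, vanishes outside
$[-1,1]$, and has integral one. Moreover, $b\to0$ and $N\to\infty$.
\end{enumerate}
\end{asp}

\begin{asp}\label{asp:model}\mbox{}
\begin{enumerate}[(i)]
\item The set $\Theta\subset\mathbb{R}^d$ is compact. For $\theta$ in an open set
$\Theta'\supset\Theta$, $f_\theta$ is a positive definite spectral density matrix
of a real process. It is continuous on $\Theta'\times[-\pi,\pi]$, together with
its first two derivatives in $\theta$.
\item The function $\cL(\cdot,u)$ has a unique minimizer $\theta_0$ on $\Theta$.
This point is interior, and $M=\nabla^2\cL(\theta_0,u)$ is positive definite.
\end{enumerate}
\end{asp}

By bounded variation, the one-sided limits $A_\pm(j)=A(u\pm,j)$ exist. Let
$\cA_\pm(\lambda)$ be their transfer functions, as in \eqref{eq:f}. Assumption
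\ref{asp:kernel}(i) gives
\begin{equation}\label{eq:pm}
\cA_\pm(\lambda)\Omega\cA_\pm(\lambda)^*=2\pi f(u,\lambda).
\end{equation}
Let $\kappa_{c_1c_2c_3c_4}$ be the fourth cumulants of $\ep_0$. The fourth-order
spectral density at $u$ is
\[
\tilde\gamma_{a_1a_2a_3a_4}(\mu_2,\mu_3,\mu_4)
=\frac{1}{2(2\pi)^3}\sum_\pm\sum_{c_1,\dots,c_4}\kappa_{c_1c_2c_3c_4}
\prod_{n=1}^4\cA_\pm(-\mu_n)_{a_nc_n},
\]
where $\mu_1=-\mu_2-\mu_3-\mu_4$. This is the usual definition when the
coefficients are continuous at $u$. At a jump, which the assumptions allow, it is
the average of the two sides. All the limiting covariances are values of the
symmetric bilinear form
\begin{multline}\label{eq:Gamma}
\Gamma(\phi,\chi)=4\pi\int_{-1}^1K(x)^2\dif x\,
\biggl(\int\tr\{f(u,\lambda)\phi(\lambda)f(u,\lambda)\chi(\lambda)\}\dif\lambda\\
+\frac12\sum_{a_1,\dots,a_4}\iint\phi(\lambda_1)_{a_1a_2}\chi(\lambda_2)_{a_3a_4}
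\tilde\gamma_{a_1a_2a_3a_4}(-\lambda_1,\lambda_2,-\lambda_2)
\dif\lambda_1\dif\lambda_2\biggr).
\end{multline}
The smoothing bias will be negligible if, for some integrable $\dot f$,
\begin{equation}\label{eq:B}
\sqrt N\sup_{\abs{v-u}\le b}
\norm{f(v,\cdot)-f(u,\cdot)-(v-u)\dot f}_{L^1}\to0.
\end{equation}
This holds for every $b=o(T^{-1/5})$ when $\partial_v^2f$ is bounded near $u$,
which is the case treated in the proof of LTO. If $\partial_vf$ is merely
continuous, it holds for $b=O(T^{-1/3})$.

\begin{thm}\label{thm:L}
Under Assumptions \ref{asp:process}, \ref{asp:kernel}, \ref{asp:model} and
condition \eqref{eq:B}, each $\theta\in\Theta$ satisfies
\[
\sqrt N\{\cL_T(\theta)-\cL(\theta,u)\}\dlim
\cN\bigl(0,\Gamma(f_\theta^{-1},f_\theta^{-1})\bigr).
\]
\end{thm}

\begin{rem}
The three assumptions follow from those of LTO, with these conventions. Continuous
differentiability is understood jointly in $(\theta,\lambda)$, on a neighborhood
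of $\Theta$. The variation bound, printed there for the norm of $A(\cdot,j)$, is
applied to the matrix itself, as in their proofs. The sign of the exponent in
\eqref{eq:f} is chosen so that $I_T$ estimates $f$ rather than $f^\top$.
We do not need their moments of all orders, their condition
$N/(\log T)^6\to\infty$, or positive definiteness of the sample Hessian.
\end{rem}

Define the bias of the score and the limiting covariance matrix by
\[
\beta_T=\frac1N\sum_kw_k\nabla\cL(\theta_0,u_k),
\qquad
\V=M^{-1}\bigl(\Gamma(\partial_af_{\theta_0}^{-1},\partial_cf_{\theta_0}^{-1})\bigr)_{a,c=1}^dM^{-1}.
\]

\begin{thm}\label{thm:theta}
Let Assumptions \ref{asp:process}, \ref{asp:kernel} and \ref{asp:model} hold.
If $\sqrt N\beta_T\to\beta\in\mathbb{R}^d$, then
$\sqrt N(\hat\theta_T-\theta_0)\dlim\cN(-M^{-1}\beta,\V)$. Moreover,
\begin{equation}\label{eq:theta}
\sqrt N(\hat\theta_T-\theta_0)\dlim\cN(0,\V)
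\end{equation}
if and only if $\sqrt N\beta_T\to0$, and this is the case under \eqref{eq:B}.
\end{thm}

\subsection{Inference for causality measures}
Write $G(\theta)=\mathrm{GC}(f_\theta)$, and let $\FGC(\lambda;\theta)$ be its
integrand.

\begin{asp}\label{asp:gc}\mbox{}
\begin{enumerate}[(i)]
\item On the circle of frequencies, $\partial_\lambda f_\theta(\lambda)$ exists and
is continuous in $(\theta,\lambda)$.
\item $\FGC(\lambda;\theta_0)$ is finite for every $\lambda$.
\end{enumerate}
\end{asp}

Part (i) is the smoothness in frequency assumed by LTO, read on the circle.
Part (ii) says that the function which they differentiate is defined.
We now state the main theorem.

\begin{thm}\label{thm:main}
Let Assumptions \ref{asp:process} and \ref{asp:kernel}--\ref{asp:gc} hold, and
suppose \eqref{eq:B} or, more generally, $\sqrt N\beta_T\to0$. Then
\begin{equation}\label{eq:taylor}
G(\theta_0+h)=G(\theta_0)+\nabla G(\theta_0)^\top h+\tfrac12h^\top\cH h+o(\abs{h}^2)
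\end{equation}
for a symmetric matrix $\cH$. Each of the formulas
\[
\nabla G(\theta_0)=\frac1{2\pi}\int\nabla\FGC(\lambda;\theta_0)\dif\lambda,
\qquad
\cH=\frac1{2\pi}\int\nabla^2\FGC(\lambda;\theta_0)\dif\lambda
\]
holds whenever the derivative in its integrand exists a.e. Furthermore:
\begin{enumerate}[{\rm(i)}]
\item $\sqrt N\{G(\hat\theta_T)-G(\theta_0)\}\dlim
\cN\bigl(0,\nabla G(\theta_0)^\top\V\,\nabla G(\theta_0)\bigr)$.
\item If $\nabla G(\theta_0)=0$, in particular if
$\nabla\FGC(\lambda;\theta_0)=0$ a.e., then
\[
2N\{G(\hat\theta_T)-G(\theta_0)\}\dlim\xi^\top\cH\xi,\qquad\xi\sim\cN(0,\V).
\]
When $\V^{1/2}\cH\V^{1/2}$ is idempotent, the limit is $\chi^2_\nu$ with
$\nu=\tr(\V\cH)$.
\end{enumerate}
\end{thm}

Assumption \ref{asp:gc} serves only to differentiate $G$. It can be dropped from
(i) if $G$ is known to be differentiable at $\theta_0$, and from (ii) if
\eqref{eq:taylor} is known. In the chi-squared criterion LTO print $\V^{-1/2}$;
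the case $d=1$ shows that the exponent must be $1/2$.

\begin{eg}[Time-varying vector moving average model]\label{eg:1}
Let $p=2$ and $u=1/2$, and let the coordinates of $\ep_t$ be independent and
uniform on $[-\sqrt3,\sqrt3]$. Take
\[
X_{t,T}=\ep_t+\vartheta(t/T)J\ep_{t-1},
\qquad J=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},
\]
and fit $2\pi f_\theta=\Lambda_\theta\Lambda_\theta^*$, where
$\Lambda_\theta=I+\theta Je^{-\I\lambda}$ and $\Theta=[1/4,2]$. Since $J^2=0$, we
have $\det\Lambda_\theta=1$ and $\Lambda_\theta^{-1}=\Lambda_{-\theta}$, so
$\Lambda_\theta$ is outer. Direct calculation gives
\[
\cL(\theta,v)=\text{const}+8\pi\{\theta-\vartheta(v)\}^2,
\qquad \V=\tfrac14\textstyle\int K^2.
\]
By Proposition \ref{prop:Phi} and Jensen's formula,
\[
G(\theta)=\log\frac{1+2\theta^2+\sqrt{1+4\theta^4}}2-2\log\max(1,\theta).
\]
Let $K$ be continuous and $b=T^{-1/4}$. Both cases below satisfy the printed
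hypotheses of LTO. In particular, the sample Hessian at a design point $u_k$ is
$4\pi\abs{J\ep_k}^2>0$ a.s., and their uniform moment bound holds once the factor
$\sqrt3$ is moved into the coefficients.

(a) Let $\vartheta(v)=1/2+\abs{v-u}^{3/2}$, which is continuously differentiable.
Then $\sqrt N\beta_T\to-16\pi c$, where $c=\int\abs{x}^{3/2}K(x)\dif x>0$. By
Theorem \ref{thm:theta}, the limit of $\sqrt N\{G(\hat\theta_T)-G(\theta_0)\}$ has
mean $cG'(1/2)>0$. So one time derivative does not suffice for all
$b=o(T^{-1/5})$.

(b) Let $\vartheta\equiv1$. Then $\beta_T=0$, and $\FGC(\lambda;1)$ is infinite
only at $\lambda=\pm\pi$. Here $G(1+h)-G(1)=h/\sqrt5-\abs{h}+O(h^2)$. Hence
$\sqrt N\{G(\hat\theta_T)-G(1)\}\dlim\xi/\sqrt5-\abs{\xi}$, which is negative
a.s.\ and not normal. So Assumption \ref{asp:gc}(ii) cannot be omitted.
\end{eg}

\subsection{Hypothesis testing for causality measures}
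Under the hypothesis $G(\theta_0)=0$, Assumption \ref{asp:gc}(ii) is automatic.
Indeed, the outer factor is continuous (see Appendix \ref{app:main}), so
$\FGC(\cdot;\theta_0)$ is a continuous $[0,\infty]$-valued function with integral
zero. Also $\nabla G(\theta_0)=0$, because $G\ge0$. Theorem \ref{thm:main}(ii)
thus gives the null distribution of $2NG(\hat\theta_T)$.

Under $G(\theta_0)=c>0$, suppose that the variance in Theorem \ref{thm:main}(i) is
positive and has a consistent estimator $\hat\sigma^2$. Then
$N\{G(\hat\theta_T)-c\}^2/\hat\sigma^2\dlim\chi_1^2$. There is one degree of
freedom, rather than the $d$ printed in LTO.

\section{Conclusion}
The limit theory for local Granger causality follows from the continuity of the
empirical spectral process in the $L^2$ norm of its weight function. Smoothness of
the model in frequency plays no role in estimating the parameter. It enters only
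when the causality measure is differentiated.

\appendix

\section{Proofs}\label{app:a}
Throughout, $T$ is so large that $N\ge1$ and $[u-2b,u+2b]\subset(0,1)$. A compactly
supported function $F$ of bounded variation satisfies
\begin{equation}\label{eq:riemann}
\frac1N\sum_kF\bigl((u-u_k)/b\bigr)=\int F(x)\dif x+O(1/N).
\end{equation}
Let $\mathcal{F}$ be the real vector space of square-integrable $p\times p$ matrix
functions with $\phi(\lambda)=\phi(\lambda)^*=\phi(-\lambda)^\top$. Equivalently,
$\hat\phi(s)$ is real and $\hat\phi(-s)=\hat\phi(s)^\top$. This space contains
$f_\theta^{-1}$ and its derivatives in $\theta$. The empirical spectral process is
the linear functional
\[
Z_T(\phi)=\frac1{\sqrt N}\sum_kw_k\int
\tr\bigl[\{I_T(u_k,\lambda)-f(u_k,\lambda)\}\phi(\lambda)\bigr]\dif\lambda .
\]
The following proposition is proved in Appendices \ref{app:b} and \ref{app:c}.

\begin{prop}\label{prop:Z}
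Under Assumptions \ref{asp:process} and \ref{asp:kernel}, every
$\phi\in\mathcal{F}$ satisfies
\begin{enumerate}[{\rm(i)}]
\item $\norm{Z_T(\phi)}_q\le C\norm{\phi}_{L^2}$, with $C$ independent of $T$ and
$\phi$;
\item $Z_T(\phi)\dlim\cN(0,\Gamma(\phi,\phi))$.
\end{enumerate}
\end{prop}

With $\bar\cL_T(\theta)=N^{-1}\sum_kw_k\cL(\theta,u_k)$ and
$z_T(\theta)=Z_T(f_\theta^{-1})$, we have the identity
\begin{equation}\label{eq:split}
\cL_T=\bar\cL_T+N^{-1/2}z_T.
\end{equation}

\subsection{Proof of Theorem \ref{thm:L}}
Since $K$ is even, \eqref{eq:riemann} gives $N^{-1}\sum_kw_k(u_k-u)=O(b/N)$.
Hence \eqref{eq:B} implies
\begin{equation}\label{eq:smooth}
\Bigl\lVert\frac1N\sum_kw_k\{f(u_k,\cdot)-f(u,\cdot)\}\Bigr\rVert_{L^1}=o(N^{-1/2}).
\end{equation}
As $N^{-1}\sum_kw_k=1+O(1/N)$, it follows that
$\bar\cL_T(\theta)-\cL(\theta,u)=o(N^{-1/2})$. Now apply \eqref{eq:split} and
Proposition \ref{prop:Z}(ii). \qed

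\subsection{Proof of Theorem \ref{thm:theta}}
Morrey's inequality \citep[Section 5.6.2]{evans2010} states that, for $q>d$ and a
$C^1$ function $g$ on a closed ball $B\subset\mathbb{R}^d$,
\[
\sup_B\abs{g}+\sup_{x\ne y\in B}\frac{\abs{g(x)-g(y)}}{\abs{x-y}^{1-d/q}}
\le C_{B,q}\Bigl(\int_B\abs{g}^q+\abs{\nabla g}^q\Bigr)^{1/q}.
\]
The derivatives of $z_T$ are the values of $Z_T$ at the derivatives of
$f_\theta^{-1}$. So Proposition \ref{prop:Z}(i) and Fubini's theorem give, for every
closed ball $B\subset\Theta'$,
\[
E\int_B\bigl(\abs{z_T}^q+\abs{\nabla z_T}^q+\abs{\nabla^2z_T}^q\bigr)\dif\theta=O(1).
\]
Covering $\Theta$ by finitely many balls, we conclude that
$\sup_\Theta\abs{z_T}=O_P(1)$. Likewise, the H\"older constant of $\nabla z_T$ on a
ball around $\theta_0$ is $O_P(1)$.

By Assumption \ref{asp:kernel} and bounded convergence, $\bar\cL_T$ and
$\nabla^2\bar\cL_T$ converge uniformly on $\Theta$ to $\cL(\cdot,u)$ and its Hessian.
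Thus $\sup_\Theta\abs{\cL_T-\cL(\cdot,u)}=o_P(1)$. Since $\Theta$ is compact and the
minimizer is unique, $\hat\theta_T\to\theta_0$ in probability. The H\"older bound
then gives $\nabla z_T(\hat\theta_T)=\nabla z_T(\theta_0)+o_P(1)$.

With probability tending to one, $\hat\theta_T$ is interior and
$\nabla\cL_T(\hat\theta_T)=0$. Insert \eqref{eq:split} and expand $\nabla\bar\cL_T$
about $\theta_0$, where its value is $\beta_T$. This yields
\begin{equation}\label{eq:score}
\{M+o_P(1)\}\sqrt N(\hat\theta_T-\theta_0)
=-\sqrt N\beta_T-\nabla z_T(\theta_0)+o_P(1).
\end{equation}
By Proposition \ref{prop:Z}(ii) and the Cram\'er--Wold device,
$\nabla z_T(\theta_0)\dlim\cN(0,M\V M)$. This proves the first assertion, and
\eqref{eq:theta} when $\beta=0$.

Conversely, if \eqref{eq:theta} holds, then \eqref{eq:score} shows that
$\sqrt N\beta_T$ is bounded and that each of its limit points is zero. Finally,
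$\nabla\cL(\theta_0,u)=0$, so \eqref{eq:smooth} gives $\sqrt N\beta_T\to0$ under
\eqref{eq:B}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Given \eqref{eq:taylor}, both limits follow from \eqref{eq:theta} on taking
$h=\hat\theta_T-\theta_0$. For the chi-squared criterion, write
$\xi=\V^{1/2}\zeta$ with $\zeta$ standard normal. It remains to prove the
deterministic expansion. We do so by perturbing the outer factor
$\Lambda_\theta$ of $f_\theta$, with the splitting operator of \cite{wilson1972}.

Let $W$ be the algebra of matrix functions with
$\norm{g}_W=\sum_s\abs{\hat g(s)}<\infty$, and let $W_+$ consist of those that are
power series in $e^{-\I\lambda}$. Let $P$ keep the terms $e^{-\I j\lambda}$,
$j\ge1$, and the lower triangle of the constant term, with the diagonal halved.
Then $\norm{Pg}_W\le\norm{g}_W$, and $Pg+(Pg)^*=g$ for Hermitian $g$. We use two
classical facts. The operator $P$ is bounded on $L^r$ for $1<r<\infty$ (M.~Riesz's
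theorem). The outer factor of an everywhere positive definite element of $W$ lies
in $W_+$ together with its inverse \citep{gk1960}.

Since $\norm{g}_W\le C(\norm{g}_{L^2}+\norm{g'}_{L^2})$, Assumption
\ref{asp:gc}(i) makes $\theta\mapsto f_\theta$ continuous into $W$. Therefore
\[
D=2\pi\Lambda_{\theta_0}^{-1}(f_{\theta_0+h}-f_{\theta_0})(\Lambda_{\theta_0}^{-1})^*
\]
tends to zero in $W$ as $h\to0$. Once $\norm{D}_W\le1/8$, the right side of
\begin{equation}\label{eq:fixed}
U=P(D-UU^*)
\end{equation}
is a contraction of the ball $\norm{U}_W\le2\norm{D}_W$ in $W_+$. Its fixed point
satisfies $(I+U)(I+U)^*=I+D$. Moreover, $I+U$ is invertible in $W_+$, hence outer,
and its constant term is lower triangular with positive diagonal. By uniqueness,
$\Lambda_{\theta_0+h}=\Lambda_{\theta_0}(I+U)$.

By Assumption \ref{asp:model}(i), $D=D_1+D_2+o(\abs{h}^2)$ uniformly in $\lambda$,
with $D_1$ linear and $D_2$ quadratic in $h$. From \eqref{eq:fixed},
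$\norm{U}_{L^r}\le C_r(\abs{h}+\norm{U}_W\norm{U}_{L^r})$, so $U=O(\abs{h})$ in
every $L^r$ with $1<r<\infty$. Substituting into \eqref{eq:fixed} and using
H\"older's inequality, we get first $U=PD_1+O(\abs{h}^2)$ and then
\[
U=PD_1+P\{D_2-(PD_1)(PD_1)^*\}+o(\abs{h}^2)
\]
in each of these spaces.

The function $\Phi$ of Proposition \ref{prop:Phi} is smooth on the open set
$\{\det\Lambda_{11}\ne0\}$. By Assumption \ref{asp:gc}(ii), this set contains the
compact range of $\Lambda_{\theta_0}$. As $U\to0$ uniformly, the second-order
Taylor formula for $\Phi$ applies with remainder at most $C\abs{U}^3$. Hence, in
$L^1$,
\[
\FGC(\cdot\,;\theta_0+h)=\FGC(\cdot\,;\theta_0)+F_1^\top h+\tfrac12h^\top F_2h+o(\abs{h}^2)
\]
for an integrable vector $F_1$ and an integrable symmetric matrix $F_2$.
Integration gives \eqref{eq:taylor}. Along any ray, the remainder divided by
$\abs{h}^2$ tends to zero a.e.\ on a subsequence. Finitely many rays determine $F_1$
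and $F_2$, so these agree a.e.\ with the pointwise derivatives wherever the latter
exist. \qed

\section{Multivariate locally stationary processes}\label{app:b}
Set $A_{t,T}(j)=0$ for $t\notin\{1,\dots,T\}$ and $A(v,j)=0$ for $v\notin(0,1]$.
Assumption \ref{asp:process}(i) and telescoping give, for all integers $n$ and $j$,
\begin{equation}\label{eq:shift}
\sum_{k\in\mathbb{Z}}\abs{A_{k+n,T}(j)-A(u_k,j)}\le C\Bigl(1+\frac{\abs{n}}{l(j)}\Bigr).
\end{equation}
From now on, $t=k+\lceil s/2\rceil$ and $r=t-s$. Writing
$\gamma(v,s)=\sum_iA(v,i+s)\Omega A(v,i)^\top$, we have
\begin{equation}\label{eq:Z}
Z_T(\phi)=\frac1{\sqrt N}\sum_{k,s}w_k
\tr\bigl[\{X_{t,T}X_{r,T}^\top-\gamma(u_k,s)\}\hat\phi(s)\bigr].
\end{equation}

\begin{lem}\label{lem:mean}
There are numbers $\eta_T\to0$ such that
$\abs{EZ_T(\phi)}\le\eta_T\norm{\phi}_{L^2}$ for all $\phi\in\mathcal{F}$.
\end{lem}

\begin{proof}
Put $\delta_T(s)=\sum_kw_k\abs{EX_{t,T}X_{r,T}^\top-\gamma(u_k,s)}$. By the
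Cauchy--Schwarz inequality and Parseval's identity, it is enough to show that
$N^{-1}\sum_s\delta_T(s)^2\to0$. We have
\[
EX_{t,T}X_{r,T}^\top=\sum_iA_{t,T}(i+s)\Omega A_{r,T}(i)^\top .
\]
Bounding the two covariances separately gives $\delta_T(s)\le CN\rho(s)$, where
$\rho(s)=\sum_i\{l(i)l(i+s)\}^{-1}$ is summable. Comparing them one factor at a time
by \eqref{eq:shift} gives
\[
\delta_T(s)\le C\sum_i\Bigl\{\frac1{l(i)}+\frac1{l(i+s)}
+\frac{\abs{s}}{l(i)l(i+s)}\Bigr\}\le C,
\]
because $\abs{s}\le\abs{i}+\abs{i+s}\le C\{l(i)+l(i+s)\}$. Thus
$N^{-1}\delta_T(s)^2\le C\min\{\rho(s),1/N\}$, and dominated convergence applies.
\end{proof}

\section{Empirical spectral process}\label{app:c}

\subsection{Preliminary Computations}
We need the vector form of Whittle's inequality.

\begin{lem}\label{lem:whittle}
For any finite family of real $p\times p$ matrices $B_{mn}$,
\[
\Bigl\lVert\sum_{m,n}(\ep_m^\top B_{mn}\ep_n)^\circ\Bigr\rVert_q^2
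\le C\sum_{m,n}\abs{B_{mn}}^2 .
\]
\end{lem}

\begin{proof}
By the inequalities of Burkholder \citep[Theorem 2.10]{hh1980} and Minkowski,
martingale differences satisfy $\norm{\sum_nd_n}_q^2\le C\sum_n\norm{d_n}_q^2$ for
$q\ge2$. Our sum has the differences
\[
d_n=(\ep_n^\top B_{nn}\ep_n)^\circ+\ep_n^\top S_n,
\qquad S_n=\sum_{m<n}(B_{nm}+B_{mn}^\top)\ep_m .
\]
By independence, $\norm{d_n}_q\le C(\abs{B_{nn}}+\norm{S_n}_q)$. Apply the same
inequality once more to the coordinates of $S_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Z}(i)]
Inserting the moving averages into \eqref{eq:Z} gives
$Z_T(\phi)^\circ=\sum_{i,j}Q_{ij}(\phi)$, where
\begin{equation}\label{eq:Q}
Q_{ij}(\phi)=\frac1{\sqrt N}\sum_{k,s}w_k
\bigl\{\ep_{r-i}^\top A_{r,T}(i)^\top\hat\phi(s)A_{t,T}(j)\ep_{t-j}\bigr\}^\circ .
\end{equation}
For fixed $i$ and $j$ this sum is finite, and different pairs $(k,s)$ give different
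pairs $(r-i,t-j)$. Since $\sum_kw_k^2\le CN$, Lemma \ref{lem:whittle} and Parseval's
identity yield
\begin{equation}\label{eq:key}
\norm{Q_{ij}(\phi)}_q\le\frac{C\norm{\phi}_{L^2}}{l(i)l(j)}.
\end{equation}
Sum over $i$ and $j$, and add the mean from Lemma \ref{lem:mean}.
\end{proof}

\subsection{Asymptotic Normality}
We use the Lyapunov theorem for $m$-dependent arrays with $m$ fixed
(\citealp{orey1958}; \citealp[Theorem 4.1]{janson2021}). Suppose that the entries
are centered, that the variances of the row sums tend to $\sigma^2$, and that the
row sums of the $q$th absolute moments tend to zero for some $q>2$. Then the row
sums converge in distribution to $\cN(0,\sigma^2)$. For $\sigma=0$ this is
Chebyshev's inequality.

\begin{proof}[Proof of Proposition \ref{prop:Z}(ii)]
By Lemma \ref{lem:mean}, we may work with $Z_T(\phi)^\circ$.

\emph{Step 1: truncation.}
Let $\phi_L$ and $\cA_{\pm,L}$ be the Fourier partial sums of order $L$ of $\phi$
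and $\cA_\pm$. Put $S_{T,L}=\sum_{\abs{i},\abs{j}\le L}Q_{ij}(\phi_L)$. By
\eqref{eq:key},
\begin{equation}\label{eq:trunc}
\sup_T\norm{Z_T(\phi)^\circ-S_{T,L}}_q\to0\qquad\text{as }L\to\infty.
\end{equation}

\emph{Step 2: freezing the coefficients.}
Fix $L$ and $\abs{i},\abs{j},\abs{s}\le L$. Index the corresponding terms of
\eqref{eq:Q} by the time $n=\max(r-i,t-j)$ of the later innovation, so that $k$,
$r$ and $t$ differ from $n$ by constants. Replace
\[
w_kA_{r,T}(i)^\top\hat\phi(s)A_{t,T}(j)
\qquad\text{by}\qquad
w_nA_\pm(i)^\top\hat\phi(s)A_\pm(j),
\]
with the sign $+$ if $u_n>u$ and $-$ otherwise. The differences are uniformly
bounded and, for large $T$, vanish unless $\abs{u_n-u}\le2b$. By \eqref{eq:shift}
and $V(K)<\infty$, their norms add up to at most
\[
C_{L,\phi}\Bigl(1+N\max_{\pm,\,\abs{j}\le L}\;\sup_{0<x\le2b}
\abs{A(u\pm x,j)-A_\pm(j)}\Bigr)=o(N).
\]
Their squared norms therefore also add up to $o(N)$. By Lemma \ref{lem:whittle},
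the replacement changes $S_{T,L}$ by $o_P(1)$.

Now collect the terms according to the gap $h=(t-j)-(r-i)=i+s-j$. The sum of
$A_\pm(i)^\top\hat\phi(s)A_\pm(j)$ over a given gap is the $h$th Fourier coefficient
of $\psi_{\pm,L}=\cA_{\pm,L}^*\phi_L\cA_{\pm,L}\in\mathcal{F}$. The gaps $h$ and $-h$
contribute equally, by transposition. Hence
\begin{equation}\label{eq:bartlett}
S_{T,L}=\frac1{\sqrt N}\sum_nw_nY_n(\psi_{\pm,L})+o_P(1),
\end{equation}
where the sign depends on $n$ as above and
\[
Y_n(\psi)=\{\ep_n^\top\hat\psi(0)\ep_n\}^\circ
+2\sum_{h=1}^{3L}\ep_{n-h}^\top\hat\psi(h)\ep_n .
\]

\emph{Step 3: the limit.}
The variables $Y_n$ in \eqref{eq:bartlett} are $3L$-dependent and have bounded $q$th
moments. They are martingale differences, hence uncorrelated. The terms within each
$Y_n$ are uncorrelated too. For $\psi=\psi_{\pm,L}$, the variance of $Y_n(\psi)$ is
therefore
\begin{equation}\label{eq:tau}
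\tau(\psi)=2\sum_{h\in\mathbb{Z}}\tr\{\hat\psi(h)\Omega\hat\psi(-h)\Omega\}
+\sum_{c_1,\dots,c_4}\kappa_{c_1c_2c_3c_4}\hat\psi(0)_{c_1c_2}\hat\psi(0)_{c_3c_4}.
\end{equation}
By \eqref{eq:riemann}, each side of $u$ contributes $\frac12\int K^2$ to the limit of
$N^{-1}\sum_nw_n^2$. The Lyapunov sum is $O(N^{1-q/2})$. Thus
\[
S_{T,L}\dlim\cN(0,\sigma_L^2),
\qquad
\sigma_L^2=\frac{\tau(\psi_{+,L})+\tau(\psi_{-,L})}2\int_{-1}^1K(x)^2\dif x .
\]

Formula \eqref{eq:tau} defines a continuous function on $\mathcal{F}$ with the $L^2$
norm. As $L\to\infty$, we have $\cA_{\pm,L}\to\cA_\pm$ uniformly, so
$\psi_{\pm,L}\to\psi_\pm=\cA_\pm^*\phi\cA_\pm$ in $L^2$. By Parseval's identity and
\eqref{eq:pm}, the first term of $\tau(\psi_\pm)$ is
\[
\frac1\pi\int\tr(\psi_\pm\Omega\psi_\pm\Omega)\dif\lambda
=4\pi\int\tr\bigl[\{f(u,\lambda)\phi(\lambda)\}^2\bigr]\dif\lambda .
\]
In the second term, substitute
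\[
\hat\psi_\pm(0)_{c_1c_2}=\frac1{2\pi}\sum_{a_1,a_2}\int
\cA_\pm(-\lambda)_{a_1c_1}\phi(\lambda)_{a_1a_2}\cA_\pm(\lambda)_{a_2c_2}\dif\lambda .
\]
Averaging over the two signs gives the term with $\tilde\gamma$ in
\eqref{eq:Gamma}. Hence $\sigma_L^2\to\Gamma(\phi,\phi)$. Since the approximation
\eqref{eq:trunc} is uniform in $T$, the limits in $T$ and $L$ may be interchanged
\citep[Theorem 3.2]{billingsley1999}. This gives
$Z_T(\phi)^\circ\dlim\cN(0,\Gamma(\phi,\phi))$.
\end{proof}

\end{document}
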